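# Testing by betting in whole chips: when borrowing buys power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Koolen and Ramdas showed that a bettor who borrows can still test at level $\alpha$, by rejecting when the wealth $W_t$ reaches a curve $g(L_t)$ of the liabilities. We ask whether borrowing ever increases power. It cannot when money is divisible. We show that it does when stakes on a coin must be whole chips, in which case no bettor without credit has power one. We have three findings. First, credit replaces divisibility: every sequential test of size below $\alpha$ is matched, on every path, by a whole-chip borrower using a curve of level at most $\alpha$. Second, no single curve achieves this. If $g(\ell)\asymp \ell^p$, biases $c/\sqrt t$ can be detected with power one exactly when $c^2\ge 1-1/p$. Third, if there is also a maximum stake, the detection boundary is $1/(\sqrt t\log\log t)$, and it is attained by always staking one chip. This bettor detects biases that defeat every test based on the time and the number of heads, whose boundary is $1/\sqrt{t\log\log t}$.

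## 1 Introduction

Casinos do not cut chips in half. A gambler who is down to the last one must stake all of it or stop playing, and after losing it can continue only on credit. This paper studies what that credit is worth to a statistician.

In testing by betting (Shafer, 2021; Ramdas et al., 2023), a null hypothesis is rejected once bets that are fair under it have multiplied the initial capital by $1/\alpha$. Wang, Koolen and Ramdas (2024) allowed the bettor to borrow, and determined how the rejection threshold must grow with the debt. Their results describe the cost of borrowing, and they suggest that there is no benefit, since both of their rules reduce to an ordinary nonnegative supermartingale. For the same reason, Koolen, Pérez-Ortiz and Lardy (2025, Section 5) conclude that their closely related inequality is no more general than Ville's.

These reductions rescale the stakes, so they need money to be divisible. We show that the conclusion changes when it is not. Borrowing then gives tests that the bettor could not otherwise obtain, and we determine how far this goes.

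## 2 Adding chips to the borrowed betting game

### 2.1 Background: Borrowing in the fair-coin game

Casino tosses coins $X_1,X_2,\ldots\in\{-1,1\}$, with natural filtration $\{\mathcal F_t\}$. Under the null $\mathbb P$ they are independent and fair. A *test* is a stopping time $\tau$, at which the null is rejected. Its *size* is $\mathbb P(\tau<\infty)$.

**Definition 2.1 (Borrowed coin betting).** A *strategy* for Statistician consists of predictable loans $\beta_t\ge0$ and stakes $s_t$, with $|s_t|\le W_{t-1}+\beta_t$. The gross wealth, liabilities and net wealth are
$$W_0=0,\qquad W_t=W_{t-1}+\beta_t+s_tX_t,\qquad L_t=\sum_{i\le t}\beta_i,\qquad N_t=W_t-L_t .$$
A *curve* is a function $g:[0,\infty)\to(0,\infty)$ such that $g(\ell)-\ell$ is nondecreasing and $\Gamma(0)<\infty$, where
$$\Gamma(\ell)=\int_\ell^\infty\frac{dx}{g(x)}.$$
Its *level* is $1-e^{-\Gamma(0)}$. Statistician rejects as soon as $W_t\ge g(L_t)$.

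This is the zero-wealth game of Wang, Koolen and Ramdas (2024). Their Theorem 6.1 states that, for every strategy, the size of this test is at most the level of $g$.

The classical game has no loans. We call $Y_t=x+\sum_{i\le t}s_iX_i$, with predictable $|s_t|\le Y_{t-1}$, a *no-credit wealth* with bankroll $x>0$. It rejects on reaching $x/\alpha$.

**Fact 1.** With real stakes, every test $\tau$ of size in $(0,\alpha]$ is matched by a no-credit wealth that rejects no later than $\tau$.

Indeed, take $Y_t=\mathbb P(\tau<\infty\mid\mathcal F_t)$. The argument goes back to Ville (1939); see also Ramdas et al. (2020). So with divisible money, borrowing buys no power.

### 2.2 Our contribution: Borrowing with whole chips

**Definition 2.2 (Whole-chip betting).** A strategy, or a no-credit wealth, is *whole-chip* if all its stakes are integers.

An *alternative* is a law $\mathbb Q$ under which the tosses are independent with *biases* $\varepsilon_t=\mathbb E_{\mathbb Q}X_t\in[0,1/2]$. The *power* of $\tau$ is $\mathbb Q(\tau<\infty)$. By Kakutani's (1948) theorem, $\mathbb Q$ is singular to $\mathbb P$ if $\sum\varepsilon_t^2=\infty$, and equivalent to it otherwise. Tests of size $\alpha<1$ and power one (Robbins, 1970) therefore exist only in the first case.

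**Fact 2.** A whole-chip no-credit wealth with integer bankroll $x$ has power at most $1-4^{-x}$ against every alternative.

This is because each bet is lost with conditional probability at least $1/4$, and $x$ initial losses exhaust the bankroll.

**Our question** is how much of this lost power is recovered by borrowing. The answer has three parts.

- If Statistician may choose the curve, *all of it* is recovered (Section 3).
- If the curve is fixed, some singular alternative remains out of reach. For polynomial curves we find the exact detection threshold (Section 4).
- If Casino also sets a maximum stake, the detection boundary is $1/(\sqrt t\log\log t)$. Comparing the running total of the tosses with the *debt* detects smaller biases than any comparison with the *time* (Section 5).

Whole-chip betting without credit was studied by Bienvenu, Stephan and Teutsch (2012). They showed that such a wealth is unbounded only on a nowhere dense set, and they used coins with vanishing biases as hard instances, as we do. Bavly and Peretz (2015) compare general sets of stakes, and Barmpalias and Fang (2020) let the chip shrink with time. These works forbid debt. Kuszmaul (2026) studies leveraged gambling with fair, divisible bets, and Durand and Wintenberger (2025) study the power of ordinary betting tests against vanishing means. We know of no earlier analysis of the power of a liabilities curve.

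### 2.3 Notations

We write $S_t=X_1+\dots+X_t$. Logarithms are natural unless a base is shown, and $f\asymp g$ means that $f/g$ is bounded above and away from zero for large arguments. The letter $C$ denotes a constant that may change from line to line. It may depend on the curve, the alternative and the maximum stake, but never on the strategy. Ville's inequality states that a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.

## 3 Credit replaces divisibility

A large loan makes chips small relative to the wealth, but it also raises the threshold and so devalues earlier winnings. The next proof times the loans so that nothing important is lost.

**Theorem 3.1.** *Let $\tau$ be any test of size $\alpha_0<\alpha<1$. There are a curve of level at most $\alpha$ and a whole-chip strategy, with deterministic integer loans, that reject no later than $\tau$ on every path.*

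*Proof.* Let $M_t=\mathbb P(\tau<\infty\mid\mathcal F_t)$, which is defined on every path. Put $\eta=(\alpha-\alpha_0)/4$ and $\eta_n=2^{-n}\eta$. We choose times $0=t_0<t_1<\cdots$ such that the events $V_n=\{M_{t_n}>\eta_n\}$, $n\ge1$, satisfy
$$\mathbb P(V_n\mid\mathcal F_{t_{n-1}})\le M_{t_{n-1}}+\eta_{n-1}\quad\text{on every path.}$$
This is possible because $\mathcal F_{t_{n-1}}$ has finitely many atoms, and $\mathbf 1\{M_t>\eta_n\}\to\mathbf 1\{\tau<\infty\}$ almost surely by Lévy's zero-one law.

Let $q_1=\alpha_0+\eta$ and $q_n=2\eta_{n-1}$ for $n\ge2$. Then $\sum q_n=\alpha_0+3\eta<1$, and
$$\mathbb P(V_n\mid\mathcal F_{t_{n-1}})\le q_n\quad\text{if none of }V_1,\dots,V_{n-1}\text{ has occurred.}\tag{1}$$

Next choose successively multiples $G_n$ of $2^{t_n}$, and put $b_n=\lceil q_nG_n\rceil$ and $\ell_n=b_1+\dots+b_n$. As $q_n<1$, we can take $G_n\ge1/\eta_n$ so large that $G_n-\ell_n$ is positive and increasing in $n$. Define
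$$g(\ell)=G_n-\ell_n+\ell\quad\text{for }\ell_{n-1}<\ell\le\ell_n,$$
with $\ell_0=0$ and $g(0)=G_1-\ell_1$. This is a curve, and its level is
$$1-\prod_n\Big(1-\frac{b_n}{G_n}\Big)\le\sum_{n\ge1}(q_n+\eta_n)=\alpha .$$

Statistician borrows $b_n$ in round $t_{n-1}+1$. Suppose that none of $V_1,\dots,V_{n-1}$ has occurred, and consider
$$Z_t=G_n\,\mathbb P(V_n\mid\mathcal F_t),\qquad t_{n-1}\le t\le t_n .$$
This martingale is nonnegative and integer-valued, so $Z_t=Z_{t-1}+s_tX_t$ for predictable integers $|s_t|\le Z_{t-1}$. By (1) it starts at no more than $b_n$. Statistician can therefore place these stakes, and has $W_t\ge Z_t$ and $g(L_t)=G_n$ for $t_{n-1}<t\le t_n$. If $V_n$ occurs, the null is rejected by time $t_n$ and betting stops.

Finally, suppose that $t_{n-1}<\tau\le t_n$ and that no earlier $V_m$ has occurred. Then $M_{t_n}=1$ on every continuation of the first $\tau$ tosses. Hence $Z_\tau=G_n$, and the null is rejected by time $\tau$. $\square$

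The division into blocks is reminiscent of Bartoszyński's (1988) covering of null sets by blockwise defined sets. Theorem 3.1 gives a whole-chip version of Ville's characterization of null sets.

**Corollary 3.2.** *A set $E$ of paths is $\mathbb P$-null if and only if, for every $\alpha\in(0,1)$, some whole-chip strategy and some curve of level at most $\alpha$ reject on every path in $E$. In particular, whole-chip borrowing attains power one at every level exactly when $\sum\varepsilon_t^2=\infty$.*

*Proof.* A null set lies in an open set of probability below $\alpha$, and every open set has the form $\{\tau<\infty\}$. Apply Theorem 3.1. The converse holds because size is at most level. The last claim follows from Kakutani's theorem. $\square$

Without credit, the analogous characterization fails even for the paths that violate the strong law of large numbers (Bienvenu, Stephan and Teutsch, 2012, Section 2).

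## 4 Power of a fixed liabilities curve

The curve in Theorem 3.1 depends on the test. We now fix the curve and let Statistician choose only the strategy. The basic obstruction is that biases below $1/G$ are of little use to a bettor who is aiming at $G$ chips.

**Lemma 4.1.** *Let $G\ge2$, and suppose that all biases are at most $1/G$. Every whole-chip no-credit wealth with bankroll $x$ satisfies*
$$\mathbb Q(\exists t,\ Y_t\ge y)\le 4x/y\qquad\text{for }0<y\le G .$$

*Proof.* We use the exponential function familiar from gambler's ruin and timid play (Ross, 1974). Let $\lambda=2\operatorname{artanh}(1/G)\le3/G$. For every integer $s$,
$$\mathbb E_{\mathbb Q}e^{-\lambda sX_t}=\cosh(\lambda s)-\varepsilon_t\sinh(\lambda s)\ge1 .$$
This is clear for $s\le0$, and for $s\ge1$ it is equivalent to $\varepsilon_t\le\tanh(\lambda s/2)$. So $1-e^{-\lambda Y_t}$ is a nonnegative $\mathbb Q$-supermartingale. Ville's inequality bounds the probability by $\lambda x/(1-e^{-\lambda y})$, which is at most $4x/y$ because $\lambda y\le3$. $\square$

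This suggests counting only the information
$$I(G)=\sum_t\varepsilon_t^2\,\mathbf 1\{\varepsilon_t>1/G\},$$
and comparing it with $\Gamma(\ell)$, which measures the level still unspent at debt $\ell$.

**Theorem 4.2.** *Suppose that a curve and an alternative satisfy*
$$\limsup_{\ell\to\infty}\frac{I(g(2\ell))}{\log(1/\Gamma(\ell))}<2.\tag{2}$$
*Then the supremum of the power over all whole-chip strategies is less than one.*

The constant 2 cannot be improved, as the next result shows.

**Theorem 4.3.** *Let $g$ be a curve with $g(\ell)\asymp\ell^p$, where $p>1$, and let $\varepsilon_t=c/\sqrt t$ for all large $t$. Some whole-chip strategy has power one if and only if*
$$c^2\ge1-1/p .$$

Both theorems are proved in Appendix A. For the quadratic curves in Appendix A.2 of Wang, Koolen and Ramdas (2024), the condition reads $c\ge1/\sqrt2$, whatever the intercept, the curvature and the level. Flatter curves do better, but none is flat enough for all alternatives.

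**Proposition 4.4.** *For every curve there is an alternative, with nonincreasing biases and $\sum\varepsilon_t^2=\infty$, against which no whole-chip strategy has power one.*

*Proof.* For $m\ge1$, choose $\ell_m$ with $\Gamma(\ell_m)\le e^{-m}$, and increasing integers $G_m\ge\max\{2,g(2\ell_m)\}$. Let the biases come in consecutive blocks, the $m$th consisting of $G_m^2$ copies of $1/G_m$. Each block contributes 1 to $\sum\varepsilon_t^2$. It contributes to $I(g(2\ell))$ only if $G_m<g(2\ell)$. This forces $\ell>\ell_m$, and hence $m\le\log(1/\Gamma(\ell))$. So the left side of (2) is at most 1. $\square$

## 5 A further restriction: table limits

The strategies above use unbounded stakes. Suppose now that Casino also requires $|s_t|\le K$. The simplest remaining strategy is the *flat bettor*, who always stakes one chip on heads and borrows one chip whenever broke. Then, for $t\ge1$,
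$$L_t=1-\min_{0\le u<t}S_u,\qquad W_t=S_t+L_t .$$
By gambler's ruin, the size of this test is exactly $1-\prod_{\ell\ge1}(1-1/\lceil g(\ell)\rceil)$. So the requirement $\Gamma(0)<\infty$ cannot be dropped even when $K=1$.

**Theorem 5.1.** *Let $\alpha\in(0,1)$.*

1. *If $\varepsilon_t\sqrt t\log\log t\to\infty$, the flat bettor has power one for some curve of level at most $\alpha$.*
2. *If $\varepsilon_t=O\big(1/(\sqrt t\log\log t)\big)$, then for every curve and every $K$, the supremum of the power over whole-chip strategies with $|s_t|\le K$ is less than one.*
3. *The curve*
$$g_*(\ell)=\alpha^{-1}(\ell+16)\log(\ell+16)\,\{\log\log(\ell+16)\}^2$$
*has level at most $\alpha$. With it, the flat bettor has power one whenever $\varepsilon_t\ge t^{-1/2}(\log\log t)^{-r}$ for some $r\in(0,1)$ and all large $t$.*

The flat bettor compares $S_t$ with the debt and never consults the time. The usual practice is the opposite. Call a test a *clock rule* if it has the form
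$$\tau=\inf\{t\ge1:(t,S_t)\in D\}$$
for an arbitrary set $D$. Clock rules include all boundaries of iterated logarithm type, and all tests that threshold a mixture of constant-fraction bets, with money divisible.

**Theorem 5.2.** *Let $\alpha\in(0,1)$.*

1. *If $\varepsilon_t\sqrt{t\log\log t}\to\infty$, some clock rule of size at most $\alpha$ has power one.*
2. *If $\varepsilon_t=O\big(1/\sqrt{t\log\log t}\big)$, no clock rule of size at most $\alpha$ has power one.*

Both theorems are proved in Appendix B. For regular one-sided boundaries, the rate in Theorem 5.2 is the one suggested by the Kolmogorov–Erdős integral test (Erdős, 1942). Here $D$ is unrestricted.

In words, for biases $t^{-1/2}(\log\log t)^{-r}$ with $1/2\le r<1$, *one explicit borrowed test has power one, and no clock rule does.*

The intuition is as follows. Near time $t$, both kinds of test wait for events of null probability about $1/\log t$. A clock rule waits for a deviation of order $\sqrt{\log\log t}$ standard deviations. Biases $a/\sqrt t$ raise its log-probability by order $a\sqrt{\log\log t}$. The flat bettor waits for a debt-free run through order $\log\log t$ doublings of the wealth. Each doubling gains order $a$, for a total of order $a\log\log t$.

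## 6 Summary

We have asked whether borrowing buys power, and found that the answer depends on whether money is divisible.

| Stakes | Rejection rule | Power one |
|---|---|---|
| real | no credit | iff $\sum\varepsilon_t^2=\infty$ (classical) |
| whole chips | no credit | never |
| whole chips | best curve | iff $\sum\varepsilon_t^2=\infty$ |
| whole chips | $g(\ell)\asymp\ell^p$ | for $\varepsilon_t=c/\sqrt t$, iff $c^2\ge1-1/p$ |
| whole chips, at most $K$ | best curve | boundary $1/(\sqrt t\log\log t)$ |
| not applicable | best clock rule | boundary $1/\sqrt{t\log\log t}$ |

All of these results concern the fair coin. Apart from Theorem 3.1, they address eventual rejection and make no claim about sample sizes. Condition (2) is sharp for polynomial curves, but we do not have a necessary and sufficient condition for an arbitrary curve and an arbitrary sequence of biases.

## References

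- G. Barmpalias and N. Fang (2020). Granularity of wagers in games and the possibility of saving. arXiv:1810.05372.
- T. Bartoszyński (1988). On covering of real line by null sets. *Pacific J. Math.* 131.
- G. Bavly and R. Peretz (2015). How to gamble against all odds. *Games Econom. Behav.* 94.
- L. Bienvenu, F. Stephan and J. Teutsch (2012). How powerful are integer-valued martingales? *Theory Comput. Syst.* 51.
- A. Dembo, A. Kagan and L. Shepp (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.
- A. Durand and O. Wintenberger (2025). Power comparison of sequential testing by betting procedures. arXiv:2504.00593.
- P. Erdős (1942). On the law of the iterated logarithm. *Ann. of Math.* 43.
- S. Kakutani (1948). On equivalence of infinite product measures. *Ann. of Math.* 49.
- J. L. Kelly (1956). A new interpretation of information rate. *Bell System Tech. J.* 35.
- W. M. Koolen, M. F. Pérez-Ortiz and T. Lardy (2025). A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019.
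- W. Kuszmaul (2026). With leverage, the gambler is not the one who gets ruined. arXiv:2610.19239.
- A. Ramdas, P. Grünwald, V. Vovk and G. Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. *Statist. Sci.* 38.
- A. Ramdas, J. Ruf, M. Larsson and W. M. Koolen (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
- H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- S. M. Ross (1974). Dynamic programming and gambling models. *Adv. Appl. Probab.* 6.
- G. Shafer (2021). Testing by betting: a strategy for statistical and scientific communication. *J. Roy. Statist. Soc. A* 184.
- J. Ville (1939). *Étude critique de la notion de collectif.* Gauthier-Villars.
- H. Wang, W. M. Koolen and A. Ramdas (2024). Testing by betting while borrowing and bargaining. arXiv:2407.11465, revised version.

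## Appendix A. On fixed curves

### A.1 Splitting the debt into scales

Fix a curve. For $j\ge1$, let
$$E_j=\{\exists t:\ 2^j\le L_t<2^{j+1},\ W_t\ge g(L_t)\},\qquad p_j=\frac{2^j}{g(2^j)} .$$
Since $g$ is increasing,
$$\sum_{j\ge k}p_j\le2\Gamma(2^{k-1}).\tag{3}$$

**Lemma A.1.** *Consider the strategies with stakes in $\mathcal S$, where $\mathcal S$ is $\mathbb Z$ or $\mathbb Z\cap[-K,K]$.*

1. *For each strategy and each $j$, some no-credit wealth with bankroll $2^{j+1}$ and stakes in $\mathcal S$ reaches $g(2^j)$ on $E_j$.*
2. *If for some $k$ all these strategies have $\mathbb Q(\bigcup_{j\ge k}E_j)\le1/2$, then all have power at most $1-4^{-2^k}/2$.*

*Proof.* (1) Copy the stakes as long as $L_t<2^{j+1}$, which is a predictable condition, and then stop. Until then $Y_t=2^{j+1}+N_t\ge W_t$, and $|s_t|\le N_{t-1}+L_t\le Y_{t-1}$.

(2) Let $\sigma\le\infty$ be the time of the $2^k$th nonzero stake. With probability at least $4^{-2^k}$, all nonzero stakes up to and including time $\sigma$ are lost. On this event $N_t\le0<g(L_t)-L_t$ for $t\le\sigma$, so there is no rejection by time $\sigma$.

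Fix a history in this event on which $\sigma=n<\infty$. It has $L_n\ge-N_n\ge2^k$ and $W_n\le L_n$. Consider a second strategy that borrows this fixed amount $L_n$, stakes nothing for $n$ rounds, and then acts as the first would after that history. It has the same subsequent liabilities and at least as much wealth. The tosses are independent, so the hypothesis, applied to the second strategy, bounds the conditional probability of a later rejection by $1/2$. $\square$

### A.2 Proof of Theorem 4.2

Choose $\theta<1$ such that the ratio in (2) is eventually at most $2\theta$, and $u>1$ with $u^2\theta<1$. Condition (2) makes $I(G)$ finite for every $G$, so $\varepsilon_t\to0$.

*Step 1: Removing the large biases.* Let $\mathbb Q_G$ be the alternative with biases $\varepsilon_t\mathbf 1\{\varepsilon_t\le1/G\}$. Then
$$\Lambda_G=\frac{d\mathbb Q}{d\mathbb Q_G}=\prod_{t:\,\varepsilon_t>1/G}(1+\varepsilon_tX_t)$$
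is a finite product. For all sufficiently small $\varepsilon$,
$$\frac{(1+\varepsilon)^u+(1-\varepsilon)^u}2=1+\frac{u(u-1)}2\varepsilon^2+O(\varepsilon^4)\le e^{u^2(u-1)\varepsilon^2/2}.$$
Only finitely many biases are not this small. Hölder's inequality therefore gives, for all $G$ and all events $F$,
$$\mathbb Q(F)\le C\,e^{u(u-1)I(G)/2}\,\mathbb Q_G(F)^{(u-1)/u}.\tag{4}$$

*Step 2: Grouping the scales.* Let
$$J_m=\{j\ge1:e^{-m-1}<\Gamma(2^{j-1})\le e^{-m}\},\qquad F_m=\bigcup_{j\in J_m}E_j .$$
Each $J_m$ is finite. Take $m$ large with $J_m$ nonempty, and let $G=g(2^{\max J_m})$. Then $I(G)\le2\theta(m+1)$. By Lemma A.1(1), Lemma 4.1 and (3),
$$\mathbb Q_G(F_m)\le8\sum_{j\in J_m}p_j\le16e^{-m}.$$
Now (4) yields
$$\mathbb Q(F_m)\le C\exp\{-m(u-1)(1-u^2\theta)/u\}.$$
This bound is summable and does not depend on the strategy, so Lemma A.1(2) applies. $\square$

### A.3 Proof of Theorem 4.3

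*Part I: Necessity.* We have $I(G)=2c^2\log G+O(1)$ and $\log(1/\Gamma(\ell))=(p-1)\log\ell+O(1)$. The left side of (2) is thus $2c^2p/(p-1)$, which is below 2 when $c^2<1-1/p$.

*Part II: Sufficiency.* Let $b=\sqrt{1-1/p}\le c$ and $\lambda_t=b/\sqrt t$. Fix a time $T\ge16$ after which $\varepsilon_t=c/\sqrt t$, and suppose that the debt at time $T$ is a given number $\ell_0$. We construct an attempt that uses one deterministic loan and ends at a deterministic time $n$. It rejects on an event of probability at least $1/4$ that depends only on $X_{T+1},\dots,X_n$. Making such attempts one after another then gives power one, by independence.

*Step 1: Rounded Kelly betting.* Borrow $x=\lceil n^{1/(2p)}\rceil$. We round up the stakes of a proportional bettor (Kelly, 1956): for $T\le t\le n$, define
$$Z_t=x\prod_{T<i\le t}(1+\lambda_iX_i),\qquad s_{t+1}=\lceil\lambda_{t+1}Z_t\rceil,\qquad Y_t=x+\sum_{T<i\le t}s_iX_i .$$
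Statistician places these stakes, but abandons the attempt if ever $s_{t+1}>Y_t$. Introduce the $\mathbb Q$-martingales
$$M_t=\sum_{T<i\le t}\lambda_i(X_i-\varepsilon_i),\qquad U_t=\sum_{T<i\le t}(s_i-\lambda_iZ_{i-1})(X_i-\varepsilon_i).$$
The rounding errors lie in $[0,1)$, so $Y_t\ge Z_t+U_t$ and $\mathbb E_{\mathbb Q}U_t^2\le t$.

We have $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/4$, as well as $\varepsilon_i\ge\lambda_i$ and $1/(2p)+b^2/2=1/2$. Hence
$$\log Z_t\ge\tfrac12\log n+\tfrac{b^2}2\log(t/n)+M_t-C_T,\tag{5}$$
where $C_T$ does not depend on $n$ or $t$.

*Step 2: Controlling the fluctuations.* Fix $\gamma\in(b^2/2,1/2)$. Let $\delta=\gamma-b^2/2$ and $\varphi_t=\sqrt n\,(t/n)^\gamma\ge1$. For a large constant $A$, not depending on $n$, each of the following events has probability at least $0.9$:
$$|U_t|\le A\varphi_t\quad\text{for all }T\le t\le n,\tag{6}$$
$$M_n-M_t\le A+\delta\log(n/t)\quad\text{for all }T\le t\le n.\tag{7}$$

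For (6), apply Doob's inequality on each range $ne^{-k-1}<t\le ne^{-k}$. The total failure probability is at most $A^{-2}\sum_{k\ge0}e^{-k+2\gamma(k+1)}$.

For (7), Hoeffding's lemma shows that
$$\exp\Big\{2\delta(M_n-M_t)-2\delta^2\sum_{t<i\le n}\lambda_i^2\Big\}$$
is a supermartingale as $t$ decreases from $n$. Since $\sum_{t<i\le n}\lambda_i^2\le\log(n/t)$, Ville's inequality bounds the failure probability by $e^{-2\delta A}$.

*Step 3: Reaching the curve.* For any fixed $B$, the central limit theorem gives $\mathbb Q(M_n\ge B)\to1/2$, because the summands are independent and bounded and the variance diverges. So for large $n$, the events (6), (7) and $M_n\ge B$ hold together with probability at least $1/4$. By (5) they imply
$$Z_t\ge A'\varphi_t\quad\text{for }T\le t\le n,\qquad A'=e^{B-A-C_T}.$$
Choose $B$ so that $A'\ge2A+4$ and $A'\sqrt n/2\ge g(\ell_0+x)$ for all large $n$. This is possible since $g(\ell_0+x)=O(\sqrt n)$. Then $Y_t\ge Z_t/2$ and $s_{t+1}\le Z_t/4+1\le Y_t$, so the attempt is not abandoned. Finally,
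$$W_n\ge Y_n\ge A'\sqrt n/2\ge g(L_n).\qquad\square$$

## Appendix B. On table limits and clock rules

### B.1 Two facts about series

**Lemma B.1.**

1. *If $q_j\ge0$ and $\sum q_j<\infty$, then $\sum_{j>e^C}q_j^{1-C/\log j}<\infty$ for every $C>0$.*
2. *If $0<\omega_i\to\infty$, there are integers $k_i$, $i\ge2$, such that $i\le2^{k_i}\le i^2$, $\sum2^{-k_i}<\infty$ and $\sum\omega_i2^{-k_i}=\infty$.*

*Proof.* (1) The $j$th term is at most $e^{2C}\max\{q_j,j^{-2}\}$.

(2) Choose disjoint finite sets of indices, the $m$th having $\omega_i\ge2^m$ throughout and $\sum1/i\in[2^{-m},2^{1-m}]$. Let $k_i=\lceil\log_2i\rceil$ on these sets, and $k_i=\lfloor2\log_2i\rfloor$ elsewhere. $\square$

### B.2 Proof of Theorem 5.1

*Part I: Proof of claims 1 and 3.*

*Step 1: The gain from each doubling.*

**Lemma B.2.** *Let $a\in[0,1/2]$, let $x$ be a positive multiple of 4, and let $0\le T\le x^2$ and $k\ge1$ be integers. Suppose that $\varepsilon_t\ge a/\sqrt t$ for $T<t\le6\cdot4^kx^2$. With $\mathbb Q$-probability at least*
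$$2^{-k-1}(1+a/96)^k,$$
*the walk $Y_t=x+S_t-S_T$, $t\ge T$, hits $2^kx$ before $0$ and no later than time $6\cdot4^kx^2$.*

*Proof.* The event is increasing in the tosses and involves only the stated times. We may therefore assume that $\varepsilon_t=a/\sqrt t$ for all $t>T$.

Let $y_i=2^ix$. Let $\sigma_i$ be the hitting time of $y_i$, and $H_i$ the event that $y_i$ is hit before $0$. On $H_i$, let $\nu$ be the number of steps after $\sigma_i$ needed to leave $(0,2y_i)$. While $Y$ is nonnegative, $Y^2$ has drift at least 1. Optional stopping thus gives $\mathbb E_{\mathbb Q}(\nu\mid\mathcal F_{\sigma_i})\le3y_i^2$, and then
$$\mathbb Q(H_{i+1}\mid\mathcal F_{\sigma_i})=\frac12+\frac1{2y_i}\,\mathbb E_{\mathbb Q}\Big(\sum_{t=\sigma_i+1}^{\sigma_i+\nu}\varepsilon_t\,\Big|\,\mathcal F_{\sigma_i}\Big)\ge\frac12\quad\text{on }H_i.\tag{8}$$

We claim that $\mathbb E_{\mathbb Q}(\sigma_i\mid H_i)\le3y_i^2$. This holds for $i=0$, since $\sigma_0=T$. If it holds for $i$, then by (8),
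$$\mathbb E_{\mathbb Q}(\sigma_{i+1}\mathbf 1_{H_{i+1}})\le\mathbb E_{\mathbb Q}\big((\sigma_i+\nu)\mathbf 1_{H_i}\big)\le6y_i^2\,\mathbb Q(H_i)\le3y_{i+1}^2\,\mathbb Q(H_{i+1}).$$
Markov's inequality now gives
$$\mathbb Q(\sigma_i\le6y_i^2\mid H_i)\ge1/2.\tag{9}$$

Over any $n=y_i^2/8$ steps the total drift is at most $2a\sqrt n<y_i/2$. By Kolmogorov's inequality, $\nu\ge n$ with probability at least $1/2$ given $\mathcal F_{\sigma_i}$. If $\sigma_i\le6y_i^2$, the biases during these steps are at least $a/(3y_i)$, so the probability in (8) is at least $1/2+a/96$. Together with (9), this yields
$$\mathbb Q(H_{i+1})\ge\tfrac12(1+a/96)\,\mathbb Q(H_i).$$
Iterate, and apply (9) once more with $i=k$. $\square$

*Step 2: Independent windows.* For $i\ge2$, let
$$x_i=(i!)^4,\qquad T_i=x_i^2/i^2,\qquad a_i=\min\Big\{\tfrac12,\ \min_{T_i<t\le T_{i+1}}\varepsilon_t\sqrt t\Big\}.\tag{10}$$
Then $T_{i+1}=(i+1)^6x_i^2$ and $\log\log T_i\sim\log i$. As the biases are nonnegative, Kolmogorov's inequality gives $\mathbb Q(\min_{t\le T_i}S_t\le-x_i)\le i^{-2}$. Hence, almost surely,
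$$\min_{t\le T_i}S_t>-x_i\quad\text{for all large }i.\tag{11}$$

Put $\omega_i=(1+a_i/96)^{\log_2i}$. We claim that the flat bettor has power one if there are integers $k_i$ with
$$\sum\omega_i2^{-k_i}=\infty,\qquad\text{and for large }i,\quad i\le2^{k_i}\le i^2,\quad g(2x_i)\le(2^{k_i}-1)x_i.\tag{12}$$
Apply Lemma B.2 with $(a,x,T,k)=(a_i,x_i,T_i,k_i)$, noting that $6\cdot4^{k_i}x_i^2\le T_{i+1}$. The resulting events depend on disjoint windows and have probabilities at least $\omega_i2^{-k_i-1}$. So infinitely many of them occur, almost surely. When one occurs for a large $i$, (11) shows that at the hitting time $L_t\le2x_i$ and
$$W_t\ge S_t-S_{T_i}=(2^{k_i}-1)x_i\ge g(L_t).$$

*Step 3: Choosing the curve.* Under the hypothesis of claim 1, $a_i\log i\to\infty$, so $\omega_i\to\infty$. Take $k_i$ from Lemma B.1(2). For $\kappa>0$ define
$$g(\ell)=\kappa+\ell+2^{k_i-1}x_i,\quad\text{where }i\ge2\text{ is the least index with }\ell\le2x_i .$$
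The numbers $2^{k_i}x_i$ increase, and (12) holds. Moreover,
$$\Gamma(0)\le\sum_i\frac{2x_i}{\kappa+2^{k_i-1}x_i}\longrightarrow0\quad\text{as }\kappa\to\infty,$$
by dominated convergence. This proves claim 1.

For claim 3, we have $g_*'\ge1$ and $\Gamma(0)=\alpha/\log\log16<\alpha$. Also $g_*(2x_i)=O(x_i\,i\log^3i)$. By hypothesis $\log\omega_i$ is eventually at least a positive multiple of $(\log i)^{1-r}$, so eventually $\omega_i\ge\log^4i$. Thus (12) holds with $2^{k_i}\asymp i\log^4i$.

*Part II: Proof of claim 2.* Bound the biases by the decreasing sequence $\bar\varepsilon_t=C/(\sqrt t\log\log(t+16))$. Let $\Psi(n)=\sum_{t\le n}\bar\varepsilon_t$, interpolated linearly. Then $\Psi$ is increasing and concave, and
$$\Psi(v)\le C\sqrt v/\log\log(v+16).$$

Let $Y$ be a no-credit wealth with stakes in $\mathbb Z\cap[-K,K]$, and let $y=2^i\ge K$ with $i\ge2$. Condition on any history at whose end $Y\le y+K$. Run the process until $Y\ge2y$ or until a deterministic horizon, whichever comes first. Call that time $\rho$, and let $\nu$ count the nonzero stakes placed in between.

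Throughout, $Y\le3y$. Since $\bar\varepsilon_t$ decreases, $\sum|s_t|\varepsilon_t\le K\Psi(\nu)$. The drift of $Y^2$ in round $t$ is $s_t^2+2Y_{t-1}s_t\varepsilon_t$, and nonzero stakes have $s_t^2\ge1$. By optional stopping and Jensen's inequality,
$$\mathbb E_{\mathbb Q}\nu\le9y^2+6yK\,\Psi(\mathbb E_{\mathbb Q}\nu)\le9y^2+Cy\sqrt{\mathbb E_{\mathbb Q}\nu}.$$
Hence $\mathbb E_{\mathbb Q}\nu\le Cy^2$, and
$$2y\,\mathbb Q(Y_\rho\ge2y)\le\mathbb E_{\mathbb Q}Y_\rho\le y+K+K\Psi(Cy^2)\le y\,(1+C/\log i).$$
Letting the horizon grow, the conditional probability of ever reaching $2y$ is at most $\frac12(1+C/\log i)$.

Now take $j$ large. To get from $2^{j+1}$ to $g(2^j)$, the wealth must pass $d=\lfloor\log_2(1/(2p_j))\rfloor$ further powers of two, overshooting each by at most $K$. Since $2^{-d}\le4p_j$, Lemma A.1(1) gives
$$\mathbb Q(E_j)\le2^{-d}(1+C/\log j)^d\le(4p_j)^{1-C'/\log j}$$
for another constant $C'$. This is summable by (3) and Lemma B.1(1), so Lemma A.1(2) applies. $\square$

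### B.3 Proof of Theorem 5.2

*Part I: Proof of claim 1.* Use the windows (10). Now $a_i\sqrt{\log i}\to\infty$. Apply Lemma B.1(2) with $\omega_i=\exp(a_i\sqrt{\log i}/2)$. Define $z_i$ by $\bar\Phi(z_i)=2^{-k_i}$, where $\bar\Phi$ is the standard normal tail. For large $i$, we have $1+\sqrt{\log i}\le z_i\le2\sqrt{\log i}$.

Reject if $S_{T_{i+1}}\ge z_i\sqrt{T_{i+1}}$ for some $i\ge i_0$. By the Berry–Esseen theorem, the size is at most $\sum_{i\ge i_0}(2^{-k_i}+CT_{i+1}^{-1/2})$, which is below $\alpha$ for large $i_0$.

For the power, consider the independent events
$$A_i=\{S_{T_{i+1}}-S_{T_i}\ge z_i\sqrt{T_{i+1}}+x_i\}.$$
Lowering the biases in the $i$th window to $a_i/\sqrt{T_{i+1}}$ can only decrease $\mathbb Q(A_i)$. The standardized threshold is then $z_i-a_i+O(i^{-3})\le z_i-a_i/2$. The normal hazard rate at $z$ is at least $z$, so $\bar\Phi(z-v)\ge e^{v(z-v)}\bar\Phi(z)$ for $v\ge0$. Berry–Esseen now gives, for large $i$,
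$$\mathbb Q(A_i)\ge\omega_i2^{-k_i}-CT_{i+1}^{-1/2}.$$
So infinitely many $A_i$ occur almost surely, and by (11) the test rejects.

*Part II: Proof of claim 2.* Let $\tau$ be a clock rule of size at most $\alpha$. Let $B_j$ be the event that $(t,S_t)\in D$ for some $4^j\le t<4^{j+1}$, and let $q_j=\mathbb P(B_j)$.

*Step 1: The null probabilities are summable.* If $f$ is a centered function of $S_n$ and $m\le n$, then under $\mathbb P$,
$$\|\mathbb E(f\mid\mathcal F_m)\|_2^2\le(m/n)\,\|f\|_2^2 .$$
This is the maximal correlation bound of Dembo, Kagan and Shepp (2001). Here it follows by expanding the symmetric function $f$ in the products $\prod_{t\in J}X_t$, since $\binom mk/\binom nk\le m/n$ for $k\ge1$.

Apply it to $f=\mathbb P(B_j\mid\mathcal F_{4^j})-q_j$ with $m=4^{i+1}$, where $i<j$. We obtain
$$\operatorname{Cov}(\mathbf 1_{B_i},\mathbf 1_{B_j})\le2^{i+1-j}\sqrt{q_iq_j}.$$
So every partial sum of the $\mathbf 1_{B_j}$ has variance at most five times its mean. It vanishes with probability at least $1-\alpha$. Chebyshev's inequality therefore gives $\sum q_j\le5/(1-\alpha)$.

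*Step 2: So are the alternative probabilities.* The likelihood ratio of $S_n$ is the average of $\prod_{t\le n}(1+\varepsilon_tX_t)$ over all permutations of the tosses. That is,
$$R_n=\sum_{J\subseteq\{1,\dots,n\}}e_{|J|}\prod_{t\in J}X_t,$$
where $e_k$ is the average of $\prod_{t\in J}\varepsilon_t$ over sets $J$ of size $k$. By Maclaurin's inequality, $0\le e_k\le\mu_n^k$ with $\mu_n=n^{-1}\sum_{t\le n}\varepsilon_t$.

Every monomial in the $X_t$ has null expectation 0 or 1. For a positive integer $u$, the moment $\mathbb E_{\mathbb P}R_n^u$ is thus nondecreasing in the coefficients, and
$$\mathbb E_{\mathbb P}R_n^u\le\mathbb E_{\mathbb P}\prod_{t\le n}(1+\mu_nX_t)^u\le e^{u^2n\mu_n^2/2}\le e^{Cu^2/\log\log n}\tag{13}$$
for large $n$.

With $n=4^j$, the event $B_j$ depends only on $(S_n,X_{n+1},\dots,X_{4n})$. This vector has likelihood ratio $R_n\prod_{n<t\le4n}(1+\varepsilon_tX_t)$, whose factors are independent under $\mathbb P$. By (13) and the bound $\sum_{n<t\le4n}\varepsilon_t^2\le C/\log j$, its $L^u(\mathbb P)$ norm is at most $e^{Cu/\log j}$. Hölder's inequality with $u=\lceil\log j\rceil$ gives
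$$\mathbb Q(B_j)\le C\,q_j^{1-1/\log j}.$$
This is summable by Lemma B.1(1).

*Step 3: Never rejecting has positive probability.* Let $\mathcal U_n$ be the set of values taken by $S_n$ on $\{\tau>n\}$, so that $\mathbb P(S_n\in\mathcal U_n)\ge1-\alpha$. By (13) with $u=2$, $R_n\to1$ in $L^2(\mathbb P)$. Hence, for $n=4^k$ with $k$ large,
$$\mathbb Q(S_n\in\mathcal U_n)>\frac{1-\alpha}2>\sum_{j\ge k}\mathbb Q(B_j).$$
So there is $y\in\mathcal U_n$ such that the walk started from $(n,y)$ avoids $D$ forever with positive $\mathbb Q$-probability. Some history reaches $(n,y)$ without rejecting, and every finite history has positive $\mathbb Q$-probability. By independence, $\mathbb Q(\tau=\infty)>0$. $\square$
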